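# Convergence of the Proximal Distance Method for Arbitrary Losses and Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal distance method minimizes a penalized loss $f(x)+\frac{\rho}{2}\operatorname{dist}(Dx,S)^2$ by alternating projection with minimization of a surrogate. Landeros, Padilla, Zhou, and Lange proved that it converges when $f$ and $S$ are subanalytic and the surrogates are smooth and strongly convex. We show that all of these hypotheses can be traded for a generic linear term. Let $f$ be any proper lower semicontinuous function on $\mathbb R^p$, let $S$ be any nonempty closed set, and subtract $v^tx$ from the loss. For all $v$ outside a set of Hausdorff dimension at most $p-1$, every bounded sequence of iterates converges to a stationary point. For almost all $v$, every positive power of the step lengths is summable. For random $v$, the expected number of steps in a given ball that lower the objective by between $\epsilon$ and $1$ is $O(\log\frac1\epsilon)$, with a constant independent of the loss. The dimension bound and the order of the step count are sharp. The iterates can nevertheless approach their limit arbitrarily slowly for a set of $v$ of positive measure. A generic translation of the constraint restores linear convergence.

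## 1. Introduction

Consider minimizing a loss $f(x)$ subject to a fusion constraint $Dx\in S$, where $D$ is a matrix and $S$ is closed. The proximal distance method (Keys et al., 2019; Landeros et al., 2022) replaces the constraint by the penalty $\frac\rho2\operatorname{dist}(Dx,S)^2$. It then majorizes the penalty by $\frac\rho2\|Dx-y_n\|^2$, where $y_n$ is a point of $S$ nearest to $Dx_n$. Minimizing the resulting surrogate gives the next iterate of an MM (majorization-minimization) algorithm.

The algorithm makes sense whenever these two operations can be carried out, but its convergence theory asks for much more. Propositions 4.2 and 4.3 of Landeros et al. (2022) require subanalytic or semialgebraic data, a locally Lipschitz gradient, and strongly convex surrogates. Their Proposition 4.4 adds a linear rate for sparsity sets when there are no ties at the limit. These hypotheses exclude, for example, absolute deviation losses, $\ell_0$ terms, and hard constraints built into the loss.

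Similar hypotheses recur in arguments based on the Kurdyka–Łojasiewicz inequality, including those for the difference of convex functions (DC) algorithm (Attouch et al., 2010; Le Thi et al., 2018; Niu, 2022). Without such an inequality, the general guarantees for the DC algorithm concern cluster points and sublinear decay of a residual (Abbaszadehpeivasti et al., 2024; Gratton and Toint, 2026). Generic linear perturbations are known to improve semialgebraic problems (Drusvyatskiy et al., 2016; Davis et al., 2021) and lower-$C^2$ problems (Drusvyatskiy and Lewis, 2011). Here we use them with neither kind of structure.

### 1.1 Proposed Framework

Throughout, $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $S$ is nonempty and closed, $D$ has rank $r$, and $\rho>0$ is fixed. We make no other standing assumptions on the problem. For a *tilt* $v\in\mathbb R^p$, the objective and surrogate are

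$$
h_v(x)=f(x)-v^tx+\frac\rho2\operatorname{dist}(Dx,S)^2,\qquad
g_v(x\mid y)=f(x)-v^tx+\frac\rho2\|Dx-y\|^2 .
$$

A tilt can be added deliberately, but it is often present already. In a natural exponential family, for instance, it is the sufficient statistic.

Let $\mathcal P$ denote the set-valued projection onto $S$. An *MM sequence* is any sequence satisfying

$$
y_n\in\mathcal P(Dx_n),\qquad x_{n+1}\in\operatorname{argmin}_x\, g_v(x\mid y_n).
$$

Ties in either operation may be broken arbitrarily. We write $d_n=h_v(x_n)-h_v(x_{n+1})\ge0$. If $h_v$ is coercive, then every MM sequence is bounded.

We call $x$ *stationary* if it minimizes $g_v(\cdot\mid y)$ globally for some $y\in\mathcal P(Dx)$. For differentiable $f$ this implies $\nabla f(x)-v+\rho D^t(Dx-y)=0$. One cannot in general demand this equation for every projection $y$, as in Section 4 of Landeros et al. (2022). Indeed, take $D=1$, $S=\{-1,1\}$, $f(x)=\frac12(x-\rho)^2$, and $v=0$. Then $x_n=0$ and $y_n=-1$ define an MM sequence, and the equation fails for $y=1$.

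### 1.2 Contributions

**(a)** Proposition 3.1, our main result, shows that all bounded MM sequences converge to stationary points unless $v$ lies in a set of dimension at most $p-1$.

**(b)** Proposition 3.2 shows that for almost every $v$, bounded MM sequences satisfy $\sum_n\|x_{n+1}-x_n\|^\gamma<\infty$ for all $\gamma>0$.

**(c)** Proposition 4.1 bounds the expected number of steps with $\epsilon<d_n\le1$ by a multiple of $\log\frac1\epsilon$. The bound is uniform over losses and starting points.

**(d)** Proposition 4.2 proves linear convergence when the constraint is also translated generically.

**(e)** Propositions 5.1 and 5.2 show that (a) and (c) are sharp. Proposition 5.3 shows that without the translation in (d), no rate of convergence to the limit holds for almost all tilts.

## 2. Approximate Critical Points

For a closed proper convex function $G$ with conjugate $G^*$, define the Fenchel–Young gap

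$$e_G(x,a)=G(x)+G^*(a)-a^tx .$$

It is nonnegative, jointly lower semicontinuous, and convex in $x$. It vanishes exactly when $a\in\partial G(x)$. If $G$ is $\mu$-strongly convex, then $G^*$ is finite with a $\mu^{-1}$-Lipschitz gradient, and

$$e_G(x,a)\ge\frac\mu2\|x-\nabla G^*(a)\|^2. \tag{1}$$

For any $G$, the function $\hat G=G+\frac\mu2\|\cdot\|^2$ satisfies, at each $x\in\operatorname{dom}G$,

$$e_{\hat G}(x,a+\mu x)=\sup_z\Big[G(x)-G(z)+a^t(z-x)-\frac\mu2\|z-x\|^2\Big]\le e_G(x,a). \tag{2}$$

Now put $F(x)=f(x)+\frac\rho2\|Dx\|^2$ and recall Asplund's identity

$$\varphi(x):=\frac\rho2\|Dx\|^2-\frac\rho2\operatorname{dist}(Dx,S)^2=\rho\max_{y\in S}\Big[y^tDx-\frac12\|y\|^2\Big].$$

The function $\varphi$ is finite and convex, and $h_v(x)=F(x)-\varphi(x)-v^tx$. By Danskin's theorem, $\partial\varphi(x)$ is the convex hull of $\rho D^t\mathcal P(Dx)$. For $\|x\|\le R$, its elements therefore lie in the range of $D^t$ and have norm at most

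$$\beta=\rho\|D\|\,\big[2\|D\|R+\operatorname{dist}(0,S)\big].$$

If $F$ has no affine minorant, then no surrogate has a minimizer and our results are vacuous. Otherwise the convex envelope $G=F^{**}$ is closed and proper. From now on $G$ denotes this envelope, and we define

$$H_v(x)=G(x)-\varphi(x)-v^tx,\qquad \Delta_v(x)=\min_{b\in\partial\varphi(x)}e_G(x,v+b).$$

The zeros of $\Delta_v$ are the critical points of $H_v$ in the sense of DC programming (Pham Dinh and Le Thi, 1997). The next proposition connects them to MM sequences. All proofs appear in Section 7.

**Proposition 2.1.** *Every MM sequence satisfies*

$$h_v(x_n)=H_v(x_n)\quad\text{and}\quad\Delta_v(x_n)\le d_n\qquad(n\ge1). \tag{3}$$

*Suppose in addition that $\|x_n\|\le R$ for all $n$. If the sequence converges, then its limit $x_\infty$ is stationary and $h_v(x_n)\to h_v(x_\infty)$. If it does not converge, then $\{x:\|x\|\le R,\ \Delta_v(x)=0\}$ contains a connected set with more than one point.*

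Both $G$ and $\varphi$ can be nonsmooth, so there is no evident Lipschitz map to which Sard's theorem applies. We use a covering instead. Given $R>0$ and a closed ball $V$ of radius $\sigma>0$, set

$$\mu=\frac{\sigma}{4R},\qquad \kappa=500^p\Big(1+\frac{4\beta}{\sigma}\Big)^r .$$

**Proposition 2.2.** *For each $\eta>0$ there are finitely many points $z_i\in\operatorname{dom}G$ and compact convex sets $V_i$ such that*

$$\sum_i\operatorname{vol}V_i\le\kappa\operatorname{vol}V$$

*and the following holds. Whenever $v\in V$, $\|x\|\le R$, and $\Delta_v(x)\le\eta$, there is an index $i$ for which $V_i$ contains the ball of radius $\delta=\min\{\sigma,\sqrt{\mu\eta}\}$ about $v$, and*

$$\|x-z_i\|\le3\sqrt{\eta/\mu},\qquad |H_v(x)-H_v(z_i)|\le3\eta .$$

The sets $V_i$ are dilates of regions of the kind introduced by Macbeath (1952). The packing argument comes from the cap covering theorem of Ewald et al. (1970). Pavlica and Zajíček (2007) applied that theorem to DC functions. Fu et al. (2017) refined their argument to show that the graph of the Clarke differential of a real-valued DC function has locally finite $p$-dimensional Minkowski content. Proposition 2.2 follows this line of thought. It adds what an algorithm needs: it covers approximate critical points, controls their values to order $\eta$, and is uniform over all extended-valued $G$. The idea of covering nearly critical values goes back to Yomdin (1983) for smooth maps.

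## 3. Convergence Analysis: General Case

A connected set of critical points requires many of the points $z_i$ to cover it. Proposition 2.2 allows this for very few tilts.

**Proposition 3.1.** *There is a set $E\subset\mathbb R^p$ of $\sigma$-finite $(p-1)$-dimensional Hausdorff measure such that, for every $v\notin E$, every bounded MM sequence converges to a stationary point of $h_v$.*

The set $E$ depends only on $f$, $S$, $D$, and $\rho$. After enlarging it to a set of Lebesgue measure zero, we can say more.

**Proposition 3.2.** *For almost every $v$, each bounded set contains finitely many stationary points of $h_v$, distinct stationary points have distinct objective values, and every bounded MM sequence satisfies*

$$\sum_n\|x_{n+1}-x_n\|^\gamma<\infty\qquad\text{for all }\gamma>0 .$$

The finiteness assertion is essentially a consequence of the estimates of Fu et al. (2017). The assertion about step lengths needs a separate argument, because without strong convexity a small decrease does not force a short step. We show that, generically, two approximate critical points with nearly equal values must be close together.

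## 4. Convergence Analysis: Rates

The descent property alone permits on the order of $1/\epsilon$ steps with $d_n>\epsilon$. Averaging over the tilt, in the spirit of smoothed analysis (Spielman and Teng, 2004), reduces this to a logarithm.

**Proposition 4.1.** *Let $v$ be uniformly distributed on $V$, and let $0<\epsilon<1$. There is a Borel function $T_\epsilon$ with*

$$\mathbb E\,T_\epsilon(v)\le12\,\kappa\,\lceil\log_2(1/\epsilon)\rceil$$

*such that, for each $v\in V$, every MM sequence has at most $T_\epsilon(v)$ indices $n\ge1$ with $\|x_n\|\le R$ and $\epsilon<d_n\le1$.*

The constant $\kappa$ does not involve $f$, and it involves $S$ only through $\operatorname{dist}(0,S)$. The starting point may depend on $v$, so warm starts are covered. The number of indices $n\ge1$ with $d_n>1$ is at most $h_v(x_1)-\inf h_v$. Cortild and Cartis (2026) obtain logarithmic smoothed complexity for gradient descent on structured classes of smooth functions, under a different perturbation model.

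For a linear rate we also translate the feasible set by a vector $s$.

**Proposition 4.2.** *Replace $S$ by $S+Ds$. For almost every $(v,s)\in\mathbb R^{2p}$, every bounded MM sequence converges to a stationary point $x_\infty$. Moreover, there are constants $C>0$ and $\theta\in(0,1)$ such that for all large $n$,*

$$h_v(x_{n+1})-h_v(x_\infty)\le\theta\,[h_v(x_n)-h_v(x_\infty)],\qquad\|x_n-x_\infty\|\le C\theta^{n/2}.$$

This result is easier than the others. The translation tilts a smooth dual problem (Toland, 1979), and Sard's theorem for Lipschitz maps then applies. Perturbing the objective and the constraint together is standard in the semialgebraic theory (Drusvyatskiy et al., 2016).

## 5. Examples

Our first examples show that the exceptional set in Proposition 3.1 cannot be removed or reduced in dimension. Part (b) is a discrete spiral like those of Absil et al. (2005) and Bauschke and Noll (2013).

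**Proposition 5.1.** *(a) For every $p$ there is a problem with a bounded nonconvergent MM sequence for each tilt in a hyperplane. (b) For $p=2$, such a sequence exists for a problem with $f(x)=\frac12\|x\|^2$, compact $S$, and $v=0$.*

With the other parameters fixed and $\rho\ge1$, the bound in Proposition 4.1 has order $\rho^r\log\frac1\epsilon$. Both factors are necessary.

**Proposition 5.2.** *Let $1\le r\le p$, $\rho\ge1$, $f(x)=\frac12\|x\|^2$, and $R=3$, and let $V$ be the unit ball. There are a matrix $D$ of rank $r$ and norm $1$ and a compact set $S$ with $\operatorname{dist}(0,S)\le3$ such that every Borel bound $T_\epsilon$ on the count in Proposition 4.1 satisfies*

$$\mathbb E\,T_\epsilon(v)\ge c_p\,\rho^r\log(1/\epsilon)$$

*for all sufficiently small $\epsilon$. Here $c_p>0$ depends only on $p$.*

One might expect Propositions 3.2 and 4.1 to reflect linear convergence for almost every tilt. This is false, even for a convex objective.

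**Proposition 5.3.** *Let $\xi_n\to0$ be any positive sequence. There is a problem on $\mathbb R^2$, with convex objective and convex surrogates, and a set of tilts of measure greater than $\frac12$ with the following property. For each such tilt, some MM sequence converges to a global minimizer $x_\infty$ of $h_v$, and*

$$3\|x_n-x_\infty\|\ge h_v(x_n)-h_v(x_\infty)\ge\xi_n\qquad\text{for infinitely many }n .$$

An inequality $d_n\ge c\,[h_v(x_n)-h_v(x_\infty)]^N$ would force a polynomial rate. Taking $\xi_n=1/\log(n+2)$ shows that no such inequality holds generically. Thus the usual route through a Łojasiewicz inequality or an error bound cannot deliver Propositions 3.1, 3.2, and 4.1.

## 6. Discussion

For almost all tilts, bounded proximal distance iterates converge with no algebraic, smoothness, or convexity assumptions, and for every $\rho>0$. This guarantee says nothing about one prescribed tilt. For that case the theorem of Landeros et al. (2022) remains the appropriate tool, and Proposition 5.1(b) shows that some hypothesis like theirs is needed.

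The proofs apply beyond the basic algorithm. The DC algorithm for a closed proper convex $G$ and a finite convex $\varphi$ satisfies (3) and the connectedness statement of Proposition 2.1 by the same argument. Propositions 3.1, 3.2, and 4.1 therefore hold for it, with critical points in place of stationary points, $r=p$, and $\beta$ any bound on the subgradients of $\varphi$ over the ball of radius $R$.

Propositions 3.2 and 4.1 also cover Nesterov acceleration with the safeguard of Li and Lin (2015). In that scheme one computes the MM updates from both $x_n$ and an extrapolated point and keeps the better one, which preserves (3).

Our bounds have limitations. They hold for fixed $\rho$, although Proposition 4.1 can be summed over any finite annealing schedule. The step count grows like $\rho^r$, and Proposition 5.2 shows that avoiding this growth requires structure in $S$ or $D$. Finally, a stationary limit need not be a local minimizer.

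## 7. Proofs

We repeatedly use the identity

$$H_v(z)=e_G(z,v+b)-e_\varphi(z,b)+\varphi^*(b)-G^*(v+b), \tag{4}$$

which holds whenever the two conjugates are finite.

### 7.1 Proposition 2.1

Put $b_n=\rho D^ty_n\in\partial\varphi(x_n)$. The point $x_{n+1}$ minimizes $F(z)-(v+b_n)^tz$, so an affine minorant of $F$ with slope $v+b_n$ touches $F$ at $x_{n+1}$. Hence $G(x_{n+1})=F(x_{n+1})$ and $v+b_n\in\partial G(x_{n+1})$. For $n\ge1$, identity (4) now gives

$$d_n=e_G(x_n,v+b_n)+e_\varphi(x_{n+1},b_n). \tag{5}$$

This proves (3).

If the $x_n$ are bounded, then so are the $y_n$ and $b_n$. Also $d_n\to0$, because $h_v$ is bounded below on compact sets.

Suppose $x_n\to x_\infty$. Choose a subsequence $y_{n_k}\to y$. Then $y\in\mathcal P(Dx_\infty)$, and for every $z$, lower semicontinuity gives

$$g_v(z\mid y)=\lim_k g_v(z\mid y_{n_k})\ge\lim_n h_v(x_n)\ge h_v(x_\infty)=g_v(x_\infty\mid y).$$

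Thus $x_\infty$ is stationary. Taking $z=x_\infty$ shows that the values converge to $h_v(x_\infty)$.

Suppose instead that the sequence does not converge. Let $\Gamma$ be the intersection over $m$ of the closures of $\bigcup_{n\ge m}[x_n,x_{n+1}]$. As a nested intersection of compact connected sets, $\Gamma$ is connected. It contains all cluster points of the sequence, and hence more than one point.

By (5), the convex function $z\mapsto e_G(z,v+b_n)+e_\varphi(z,b_n)$ is at most $d_n$ at both ends of $[x_n,x_{n+1}]$, and therefore on the whole segment. Any $z\in\Gamma$ is a limit of points on segments with indices $n_k\to\infty$, and we may assume $b_{n_k}\to b$. Lower semicontinuity yields $e_G(z,v+b)=e_\varphi(z,b)=0$. Hence $\Delta_v(z)=0$. ∎

### 7.2 Proposition 2.2

Let $\hat G=G+\frac\mu2\|\cdot\|^2$ and $\hat\varphi=\varphi+\frac\mu2\|\cdot\|^2$. Put $W=\hat G+\hat\varphi$ and $\psi=W^*$. Then $\psi$ is finite with a $\mu^{-1}$-Lipschitz gradient. Define

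$$A_w(u)=\psi(w+u)+\psi(w-u)-2\psi(w),\qquad M(w)=\{u:\|u\|\le\sigma,\ A_w(u)\le\eta\}.$$

The function $A_w$ is convex and even, and $0\le A_w(u)\le\|u\|^2/\mu$. So $M(w)$ is a symmetric compact convex set containing the ball of radius $\delta$ about $0$.

*Step 1: nearby regions are comparable.* We claim that if $\bar w=w+q$ with $q\in\frac12M(w)$, then

$$M(w)\subset4M(\bar w)\quad\text{and}\quad M(\bar w)\subset2M(w). \tag{6}$$

Subtracting an affine function from $\psi$ changes no second difference. For this step we may therefore assume $\psi\ge0=\psi(w)$, and then $\psi\le\eta$ on $w+M(w)$.

If $u\in M(w)$, then $\psi(\bar w\pm u/2)\le\frac12\psi(w+2q)+\frac12\psi(w\pm u)\le\eta$. Thus $A_{\bar w}(u/2)\le2\eta$ and $A_{\bar w}(u/4)\le\eta$.

If $u\in M(\bar w)$, write $w\pm u/2=\frac12(\bar w\pm u)+\frac12(w-q)$. Convexity gives

$$A_w(u/2)\le\tfrac12[\eta+2\psi(\bar w)]+\psi(w-q)=\tfrac12\eta+A_w(q)\le\eta .$$

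This proves (6).

*Step 2: a packing.* Let $\Omega$ consist of all points $v+2b+2\mu x$ with $v\in V$, $\|x\|\le R$, and $b\in\partial\varphi(x)$. Choose a maximal family of points $w_i\in\Omega$ for which the sets $w_i+\frac19M_i$ are disjoint, where $M_i=M(w_i)$. The family is finite, since these sets lie in a bounded region and each contains a ball of radius $\delta/9$.

For any $w\in\Omega$, maximality gives an index $i$ and a point $\bar w$ common to $w+\frac19M(w)$ and $w_i+\frac19M_i$. By (6), $M(w)\subset4M(\bar w)\subset8M_i$. Therefore

$$w\in w_i+M_i. \tag{7}$$

The vectors $2b$ lie in an $r$-dimensional ball of radius $2\beta$, which can be covered by $(1+4\beta/\sigma)^r$ balls of radius $\sigma$. Also $\|2\mu x\|\le\sigma/2$. Hence the disjoint sets $w_i+\frac19M_i$ lie in a union of that many balls of radius $3\sigma$, and

$$\sum_i\operatorname{vol}M_i\le27^p(1+4\beta/\sigma)^r\operatorname{vol}V. \tag{8}$$

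Set $z_i=\nabla\psi(w_i)$.

*Step 3: locations and values.* Let $(x,v)$ satisfy the hypotheses, and let $b_0\in\partial\varphi(x)$ attain $\Delta_v(x)$. Put

$$b=b_0+\mu x,\qquad a=v+b,\qquad w=a+b\in\Omega .$$

Then $e_{\hat\varphi}(x,b)=0$, and $e_{\hat G}(x,a)\le\eta$ by (2). Assign $(x,v)$ to an index $i$ satisfying (7).

For $z\in\operatorname{dom}G$, expanding the definitions gives

$$e_{\hat G}(z,a)+e_{\hat\varphi}(z,b)=e_W(z,w)-e_W(x,w)+e_{\hat G}(x,a). \tag{9}$$

Taking $z=\nabla\psi(w)$ shows that $e_W(x,w)\le\eta$. Furthermore,

$$e_W(z,w)\le e_W(z,w)+e_W(z,2w_i-w)=2e_W(z,w_i)+A_{w_i}(w-w_i)\le2e_W(z,w_i)+\eta. \tag{10}$$

In particular $e_W(z_i,w)\le\eta$. By (1), both $x$ and $z_i$ lie within $\sqrt{2\eta/\mu}$ of $\nabla\psi(w)$. Thus $\|x-z_i\|\le3\sqrt{\eta/\mu}$.

Let $c=\hat\varphi^*(b)-\hat G^*(a)$. Identity (4) also holds for the pair $\hat G,\hat\varphi$. Together with (9) and (10), it gives

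$$0\le H_v(x)-c\le\eta,\qquad|H_v(z)-c|\le2e_W(z,w_i)+2\eta. \tag{11}$$

Taking $z=z_i$ yields $|H_v(x)-H_v(z_i)|\le3\eta$.

*Step 4: the tilts assigned to one index.* Let $Z_i=\{z:e_W(z,w_i)\le\eta\}$. Suppose $(x,v)$ and $(x',v')$ are both assigned to $i$. By (11), each of $H_v$ and $H_{v'}$ varies by at most $8\eta$ on $Z_i$. Their difference is linear, so $u=(v-v')/16$ satisfies

$$u^t(z-z')\le\eta\qquad\text{for all }z,z'\in Z_i. \tag{12}$$

We claim that $u\in M_i$. For $\tau\in[0,1]$, put

$$z_\pm(\tau)=\nabla\psi(w_i\pm\tau u),\qquad m(\tau)=u^t[z_+(\tau)-z_-(\tau)].$$

The function $m$ is continuous and nondecreasing. Monotonicity of $\nabla\psi$ gives

$$e_W(z_\pm,w_i)\le e_W(z_\pm,w_i)+e_W(z_i,w_i\pm\tau u)=\pm\tau u^t(z_\pm-z_i)\le\tau m(\tau).$$

If $m(1)>\eta$, choose $\tau\in(0,1)$ with $\tau m(\tau)=\eta$. Then $z_\pm(\tau)\in Z_i$, and (12) gives $m(\tau)\le\eta$, a contradiction. Thus $A_{w_i}(u)=\int_0^1m(\tau)\,d\tau\le\eta$. Since $\|u\|\le\sigma$, the claim follows.

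Discard the indices to which no pair is assigned. For each remaining index, choose one assigned tilt $v_i$ and put $V_i=v_i+17M_i$. Every tilt assigned to $i$ lies in $v_i+16M_i$, so the ball of radius $\delta$ about it lies in $V_i$. The volume bound follows from (8), because $17\cdot27<500$. ∎

In the next three proofs, $N_\eta(v)$ denotes the number of sets $V_i$ that contain $v$. It is a Borel function, and

$$\int_{\mathbb R^p}N_\eta(v)\,dv\le\kappa\operatorname{vol}V. \tag{13}$$

### 7.3 Proposition 3.1

Fix $R$, $V$, and $\tau>0$. Let $E'$ be the set of $v\in V$ for which $\{x:\|x\|\le R,\ \Delta_v(x)=0\}$ contains a connected set of diameter at least $\tau$. Take $\eta$ small enough that $\delta=\sqrt{\mu\eta}$.

Let $v\in E'$. By Proposition 2.2, its connected set is covered by balls of radius $3\delta/\mu$ about those $z_i$ for which $V_i$ contains the ball of radius $\delta$ about $v$. Projection onto a line shows that at least $\tau\mu/(6\delta)$ such balls are needed. Hence $N_\eta\ge\tau\mu/(6\delta)$ throughout the $\delta$-neighborhood of $E'$. By (13), that neighborhood has volume $O(\delta)$.

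A maximal $2\delta$-separated subset of $E'$ therefore has $O(\delta^{1-p})$ points, and the balls of radius $2\delta$ about these points cover $E'$. Letting $\delta\to0$ shows that $E'$ has finite $(p-1)$-dimensional Hausdorff measure.

Let $E$ be the union of the sets $E'$ over positive integers $R$ and $1/\tau$ and over balls $V$ of integer radius about the origin. Proposition 2.1 completes the proof. ∎

### 7.4 Proposition 3.2

It suffices to fix $R$ and $V$ and consider points of norm at most $R$. We first show that every MM sequence with $v\in V$ satisfies

$$\#\{n\ge1:\|x_n\|\le R,\ \eta/2<d_n\le\eta\}\le12N_\eta(v). \tag{14}$$

By (3) and Proposition 2.2, the values $h_v(x_n)$ at these indices lie in at most $N_\eta(v)$ intervals of length $6\eta$. By the descent property, any two of the values differ by more than $\eta/2$. Each interval therefore holds at most $12$ of them.

Next call $v\in V$ *$\eta$-ambiguous* if there are points $x,x'$ of norm at most $R$ with

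$$\Delta_v(x)\le\eta,\qquad\Delta_v(x')\le\eta,\qquad|H_v(x)-H_v(x')|\le\eta,\qquad\|x-x'\|>\eta^{1/3}.$$

Let $\eta$ be small, and tile $\mathbb R^p$ by coordinate cubes $Q$ of diameter $\delta=\sqrt{\mu\eta}$. Let $n_Q$ be the number of sets $V_i$ that contain $Q$. Then $\sum_Qn_Q\operatorname{vol}Q\le\kappa\operatorname{vol}V$.

If $v\in Q$ is $\eta$-ambiguous, Proposition 2.2 gives indices $i,j$ with $Q\subset V_i\cap V_j$ and

$$\|z_i-z_j\|\ge\tfrac12\eta^{1/3},\qquad|H_v(z_i)-H_v(z_j)|\le7\eta .$$

The difference $H_v(z_i)-H_v(z_j)$ is affine in $v$. One of its partial derivatives has magnitude at least $\eta^{1/3}/(2\sqrt p)$. For a given pair $i,j$, the second inequality therefore confines $v$ to a fraction of $Q$ no larger than

$$\alpha=28p\,\eta^{1/6}/\sqrt\mu .$$

The $\eta$-ambiguous tilts thus have outer measure at most

$$\sum_Q\min\{1,n_Q^2\alpha\}\operatorname{vol}Q\le\sqrt\alpha\sum_Qn_Q\operatorname{vol}Q=O(\eta^{1/12}).$$

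The Borel–Cantelli lemma, inequality (13), and Fatou's lemma now show that almost every $v\in V$ has three properties:

1. It is $2^{-k}$-ambiguous for only finitely many $k$.
2. $\sum_{k\ge1}k^{-2}N_{2^{-k}}(v)<\infty$.
3. $\liminf_kN_{2^{-k}}(v)<\infty$.

Fix such a $v$. A stationary point $x$ defines a constant MM sequence, so $\Delta_v(x)=0$ and $h_v(x)=H_v(x)$. By property 3, the stationary points in the ball can be covered by a bounded number of arbitrarily small balls. They are therefore finite in number. By property 1, they have distinct values.

Finally, consider an MM sequence in the ball. Property 2 and (14) give $\sum_{n\ge1}d_n^\gamma<\infty$ for every $\gamma>0$. Put $\bar d_n=\max\{d_n,d_{n+1}\}$. If $\bar d_n>0$, choose $k$ with $2^{-k-1}<\bar d_n\le2^{-k}$. For large $n$, property 1 and (3) give

$$\|x_{n+1}-x_n\|\le2^{-k/3}\le(2\bar d_n)^{1/3}.$$

If $\bar d_n=0$, the same reasoning with $k\to\infty$ gives $x_{n+1}=x_n$. Hence every positive power of the step lengths is summable. ∎

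### 7.5 Proposition 4.1

Take $T_\epsilon=12\sum_kN_{2^{-k}}$, where the sum runs over $0\le k<\lceil\log_2(1/\epsilon)\rceil$. Inequality (14) shows that $T_\epsilon$ bounds the count, and (13) bounds its expectation. ∎

### 7.6 Proposition 4.2

Let $\varphi$ refer to the untranslated set $S$. Put $\hat G=G+\frac12\|\cdot\|^2$ and $\hat\varphi=\varphi+\frac12\|\cdot\|^2$. Translation leaves $G$ unchanged and replaces $\varphi(x)$ by $\varphi(x-s)+\rho s^tD^tDx$ plus a constant. For the translated problem, therefore,

$$H_v(x)=\hat G(x)-\hat\varphi(x-s)-u^tx+c,\qquad u=v+\rho D^tDs+s,$$

where $c$ does not depend on $x$.

The map $\Phi(u,b)=\big(u,\ \nabla\hat G^*(u+b)-\nabla\hat\varphi^*(b)\big)$ is Lipschitz from $\mathbb R^{2p}$ to itself. By Rademacher's theorem and the area formula (Evans and Gariepy, 1992), the points where it lacks an invertible derivative have an image of measure zero. Since $(v,s)\mapsto(u,s)$ is linear and invertible, we may assume that $(u,s)$ avoids this image.

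The dual function

$$J(b)=\hat\varphi^*(b)+s^tb-\hat G^*(u+b)+c$$

has a Lipschitz gradient, and $\nabla J(b)=0$ exactly when $\Phi(u,b)=(u,s)$. At each such point $b^*$, the map $\nabla J$ has an invertible derivative. Hence $\|b-b^*\|=O(\|\nabla J(b)\|)$ near $b^*$, and $\nabla J$ has finitely many zeros in each bounded set.

If $\Delta_v(x)<\infty$, then (2) supplies $b\in\partial\hat\varphi(x-s)$ with $e_{\hat G}(x,u+b)\le\Delta_v(x)$. For this $b$,

$$x=s+\nabla\hat\varphi^*(b),\qquad\nabla J(b)=x-\nabla\hat G^*(u+b),\qquad H_v(x)-J(b)=e_{\hat G}(x,u+b).$$

By (1), $\|\nabla J(b)\|^2\le2\Delta_v(x)$. Since $b$ is bounded when $x$ is, $\Delta_v$ has finitely many zeros in each bounded set. Proposition 2.1 now shows that a bounded MM sequence converges to a stationary point $x_\infty$, with $h_v(x_n)\to h_v(x_\infty)$.

Let $b_n$ correspond to $x_n$, and let $b_n^*$ be a nearest zero of $\nabla J$. The $b_n^*$ range over a finite set, and $\|b_n-b_n^*\|^2=O(d_n)$ by (3). Consequently,

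$$\|x_n-s-\nabla\hat\varphi^*(b_n^*)\|^2=O(d_n),\qquad|h_v(x_n)-J(b_n^*)|=O(d_n).$$

Finiteness forces $s+\nabla\hat\varphi^*(b_n^*)=x_\infty$ and $J(b_n^*)=h_v(x_\infty)$ for large $n$. So for some $C'>1$ and all large $n$, both $h_v(x_n)-h_v(x_\infty)$ and $\|x_n-x_\infty\|^2$ are at most $C'd_n$. The result follows with $\theta=1-1/C'$. ∎

### 7.7 Proposition 5.1

For (a), take $D=I$ and $S=\{0\}$. Let $f$ be $0$ at the two points $\pm e_1$, where $e_1$ is the first coordinate vector, and $+\infty$ elsewhere. Whenever $v_1=0$, the sequence $x_n=(-1)^ne_1$ is an MM sequence.

For (b) we use a construction that also serves in the next proof. Let $f(x)=\frac12\|x\|^2$, $Dx=(x,0)$, and $\ell=1+\rho$. Given a compact set $C\subset\mathbb R^p$ and a continuous function $m:C\to[0,\infty)$, put $k=\max_{c\in C}\|c\|$. Let $S$ consist of the points

$$y(c)=\bigg(\frac{\ell c}{\rho},\ \Big[\frac{2\ell}{\rho}m(c)+\frac{\ell}{\rho^2}\big(k^2-\|c\|^2\big)\Big]^{1/2}\bigg),\qquad c\in C .$$

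Completing the square gives

$$g_v(x\mid y(c))=\ell\Big[\tfrac12\|x-c\|^2+m(c)\Big]-v^tx+\frac{\ell k^2}{2\rho}. \tag{15}$$

An MM step from $x$ therefore selects a point $c$ minimizing the bracket and moves to $c+v/\ell$.

Now let $v=0$. Let $C$ consist of the unit circle and the points $c_n=(1+n^{-1/4})(\cos\log n,\ \sin\log n)$. Put $m(c_n)=2/n$, and put $m=0$ on the circle.

Since $\|c_{n+1}-c_n\|\sim1/n$, we have $m(c_{n+1})+\frac12\|c_{n+1}-c_n\|^2<m(c_n)$ for large $n$. Any successor $c$ of $c_n$ thus satisfies $m(c)<m(c_n)$ and $\|c-c_n\|\le2n^{-1/2}$. Comparing norms shows that $c=c_j$, where $j>n$ and $j/n\to1$ as $n\to\infty$. Start from $c_n$ with $n$ large. The angles then increase to infinity in steps tending to zero, so the iterates cluster on the whole circle. ∎

### 7.8 Proposition 5.2

First suppose $r=p$, and use construction (15). Let $q_1,\dots,q_N$ be the points of $10\mathbb Z^p$ of norm at most $\ell$, so that $N\ge(\ell/(10\sqrt p))^p$. Put $\alpha_j=(j-1)/(6N)$. Let $C$ consist of the points $(q_j+\tau e_1)/\ell$ with $0\le\tau\le1$, and give such a point the value $m=\alpha_j\tau/\ell^2$. Then $\operatorname{dist}(0,S)\le\|y(0)\|\le3$.

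Suppose $\|v\|\le1$ and $u=v_1-\alpha_j$ lies in $(\sqrt{\ell\epsilon},\,1/(6N))$. Consider

$$x_n=(q_j+v+nue_1)/\ell\qquad\text{for }(n+1)u\le1 .$$

These points have norm at most $2$. On segment $j$, the bracket in (15) at $x_n$ is minimized at $\tau=(n+1)u$, with value less than $1/\ell^2$. On every other segment it is at least $32/\ell^2$. Hence the $x_n$ are the initial terms of an MM sequence.

By (15), $d_n=u^2/\ell\in(\epsilon,1]$ whenever $(n+2)u\le1$. Since $u<1/6$, at least $1/(2u)$ indices $n\ge1$ qualify. The density of $v_1$ on $[0,1/6]$ is bounded below by some $c_p'>0$. The $N$ ranges of $v_1$ are disjoint, so

$$\mathbb E\,T_\epsilon(v)\ge\frac{c_p'N}{2}\log\frac1{6N\sqrt{\ell\epsilon}} .$$

This gives the asserted bound for small $\epsilon$.

If $r<p$, apply the construction to the first $r$ coordinates and let $D$ ignore the rest. The remaining coordinates of each iterate equal those of $v$, and the iterates above have norm at most $3$. ∎

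### 7.9 Proposition 5.3

*Step 1: the form of the problem.* Let $K\ge0$ be continuous and convex on $[-1,1]^2$, and let it be $+\infty$ elsewhere. Take $\rho=1$, $Dx=(x,0)$, and

$$S=\Big\{\big(b,\ [2+2K(b)-\|b\|^2]^{1/2}\big):b\in[-1,1]^2\Big\}.$$

Then $\varphi=K^*-1$. With $f=2\varphi-\frac12\|\cdot\|^2$, the surrogates and the objective $h_v(x)=\varphi(x)-v^tx$ are convex.

Let $v\in(0,1)^2$. Then $h_v$ is $3$-Lipschitz, and its set of minimizers is $\partial K(v)$. The point of $S$ above $b$ is a projection of $Dx$ exactly when $x\in\partial K(b)$. The minimizers of the corresponding surrogate form the set $\partial K(\frac12(v+b))$. Hence $(x_n)$ is an MM sequence provided that $x_0\in\partial K(b_0)$ and

$$x_n\in\partial K(c_n)\cap\partial K(b_n),\qquad c_n=\tfrac12(v+b_{n-1})\qquad(n\ge1). \tag{16}$$

In that case,

$$h_v(x_n)-\min h_v=K(v)-K(c_n)-x_n^t(v-c_n). \tag{17}$$

The choice $b_n=c_n$ is always allowed and halves the distance to $v$. We call it a *free step*. We will make $K$ piecewise affine in its second coordinate when its first coordinate lies in a thin set. The second coordinate of $b_n$ can then remain fixed for many steps.

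*Step 2: steering the first coordinate.* Put

$$\theta_n=4^{-n^2},\qquad w_n=2^{-n}\theta_n,\qquad E_n=\theta_n\mathbb Z+[0,w_n].$$

For every $v_1$ there is $\lambda\in[0,1]$ such that

$$t_n:=v_1-\lambda2^{-n}\in E_n\qquad\text{for all }n\ge1 .$$

Indeed, as $\lambda$ ranges over a closed interval of length $\theta_{n-1}$, the point $t_n$ ranges over an interval of length $2^{-n}\theta_{n-1}\ge2\theta_n$. This interval contains a component of $E_n$, which corresponds to a closed interval of $\lambda$ of length $\theta_n$. The resulting nested intervals have a common point.

The set

$$A=\{t\in(0,1):\operatorname{dist}(t,E_n)\ge2w_n\text{ for all }n\ge5\}$$

has measure at least $1-5\sum_{n\ge5}2^{-n}=11/16$.

*Step 3: the function $K$.* Start with $M_0=5$ and $L_0=4$. For $k\ge1$, make the following choices in order.

- Put $\omega_k=w_{M_{k-1}}$ and $A_k=\{t:\operatorname{dist}(t,A)\le\omega_k\}$.
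- Choose an integer $N_k>M_{k-1}$ with $2^{-N_k}\le\omega_k$, and put $L_k=L_{k-1}+N_k-M_{k-1}$.
- Put $Q_k(s)=\epsilon_k\sum_q(s-q)_+$, summing over the grid $2^{-L_k}\mathbb Z\cap[-1,1]$. Choose $\epsilon_k>0$ so that $Q_k\le\omega_k^2$ on $[-1,1]$.
- Choose an integer $M_k>N_k$ with $\xi_{M_k}\le2^{-k-L_k-2}\epsilon_k$.

On the square, define

$$K(t,s)=t^2+\sum_{k\ge1}2^{-k}\big[Q_k(s)-\operatorname{dist}(t,A_k)^2\big]_+ .$$

The series converges uniformly. The function $K$ is convex, because it is the average with weights $2^{-k}$ of the convex functions $\max\{t^2,\ t^2-\operatorname{dist}(t,A_k)^2+Q_k(s)\}$.

Let $v_1\in A$ and $N_k\le n\le M_k$. For $j\le k$ we have $t_n\in A_j$, since $|t_n-v_1|\le2^{-n}\le\omega_j$. For $j>k$ we have $\operatorname{dist}(t_n,A_j)\ge2w_n-\omega_j\ge\omega_j$, so term $j$ vanishes at $t=t_n$. Writing $P_k=\sum_{j\le k}2^{-j}Q_j$, we obtain

$$K(t,s)\ge2t_nt-t_n^2+P_k(s),\qquad\text{with equality when }t=t_n .$$

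Consequently, for irrational $s\in(-1,1)$,

$$\big(2t_n,\ P_k'(s)\big)\in\partial K(t_n,s). \tag{18}$$

The slope $P_k'$ is constant between consecutive points of $2^{-L_k}\mathbb Z$.

*Step 4: the sequence.* Let $v_1\in A$, and let $v_2\in(0,1)$ be irrational. We construct $b_n=(t_n,s_n)$ starting from $s_0=v_2-1$. Write $c_n=(t_n,m_n)$, where $m_n=\frac12(v_2+s_{n-1})$. All these points lie in the open square.

Outside the blocks $N_k\le n\le M_k$, take free steps with any $x_n\in\partial K(c_n)$. Inside block $k$, take $x_n=(2t_n,P_k'(m_n))$. If no point of $2^{-L_k}\mathbb Z$ lies between $s_{n-1}$ and $m_n$, then (18) shows that (16) also permits the choice $s_n=s_{n-1}$. We call this choice a *pause*.

Each block will contain exactly one free step. The recursion for $L_k$ then ensures that the second coordinate equals $v_2-2^{-L_k}$ on entering block $k$. Let $q$ be the unique grid point between this value and $v_2$.

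- If $v_2-q>2^{-L_k-1}$, take the free step first and pause for the rest of the block.
- If $v_2-q<2^{-L_k-1}$, pause until the last step of the block, and make that step free.

In both cases every pause is permitted.

Suppose the binary digits of $v_2$ in positions $L_k+1$ and $L_k+2$ are $0$ and $1$. Then the second case occurs, and $v_2-q>2^{-L_k-2}$. At $n=M_k$ we have $m_n<q<v_2$. Using (17) and $K(v)\ge v_1^2+P_k(v_2)$, we find

$$
h_v(x_n)-\min h_v\ \ge\ P_k(v_2)-P_k(m_n)-P_k'(m_n)(v_2-m_n)\ \ge\ 2^{-k}\epsilon_k(v_2-q)\ \ge\ \xi_n .
$$

For even $k$, these digit events are independent and have probability $\frac14$. Hence infinitely many of them occur for almost every $v_2$.

Finally, $K$ is differentiable at almost every $v$ in the open square, and $c_n\to v$. At such a $v$, the subgradients $x_n$ converge to the minimizer $x_\infty=\nabla K(v)$. Since $h_v$ is $3$-Lipschitz, the conclusion holds for almost every $v\in A\times(0,1)$. ∎

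## References

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *Journal of Optimization Theory and Applications*, 2024. arXiv:2109.13566.

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 2005.

H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. *Mathematics of Operations Research*, 35, 2010.

H. H. Bauschke and D. Noll. On cluster points of alternating projections. *Serdica Mathematical Journal*, 39, 2013.

D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

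D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26, 2016.

D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 139, 2011.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

J. H. G. Fu, D. Pokorný, and J. Rataj. Kinematic formulas for sets defined by differences of convex functions. *Advances in Mathematics*, 311, 2017. arXiv:1505.03388.

S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

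K. L. Keys, H. Zhou, and K. Lange. Proximal distance algorithms: theory and practice. *Journal of Machine Learning Research*, 20(66), 2019.

A. Landeros, O. H. M. Padilla, H. Zhou, and K. Lange. Extensions to the proximal distance method of constrained optimization. *Journal of Machine Learning Research*, 23, 2022. arXiv:2009.00801.

H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. *Journal of Optimization Theory and Applications*, 179, 2018.

H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *Advances in Neural Information Processing Systems*, 28, 2015.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56, 1952.

Y.-S. Niu. On the convergence analysis of DCA. arXiv:2211.10942, 2022.

D. Pavlica and L. Zajíček. On the directions of segments and $r$-dimensional balls on a convex surface. *Journal of Convex Analysis*, 14, 2007.

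T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 1997.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

J. F. Toland. A duality principle for non-convex optimisation and the calculus of variations. *Archive for Rational Mechanics and Analysis*, 71, 1979.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264, 1983.
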